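\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{Theo}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{On sharp divergence bounds for stick-breaking processes\\ with exchangeable length variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stick-breaking processes with exchangeable length variables interpolate between two standard nonparametric priors, the geometric process and the Dirichlet process with total mass $\theta$. Perusqu\'ia, Diaz and Mena compared them through the expected Kullback-Leibler divergence $D$ with respect to a coupled geometric process. For length variables driven by a Dirichlet process with concentration $\beta$, they bounded $D$ when $\beta>\theta+1$, and conjectured that $D$ is continuous, increasing and at most $\theta/(\theta+1)$ for all $\beta>0$. In this paper, we prove these conjectures and go beyond them in two directions. First, for Pitman-Yor-driven length variables, we show that $D$ is analytic in $\beta$, with a completely monotone derivative, on the whole parameter range. Second, for length variables driven by any species sampling process with base measure $Be(1,\theta)$ and tie probability $\rho_\nu$, we show that
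\[
\frac{\theta}{\theta+1}\,(1-\rho_\nu)\le D\le\frac{\theta}{\theta+1}\,(1-\rho_\nu)^{1/4}.
\]
Both exponents are the best possible ones that do not depend on $\theta$. Under exchangeability alone the bound $\theta/(\theta+1)$ can fail, but never by more than a factor of two.
\end{abstract}

{\small\textit{Key words:} Exchangeable length variables; Kullback-Leibler divergence; Size-biasing; Species sampling process; Tie probability.}

\section{Introduction}
\label{introduction}

Stick-breaking reduces the choice of a discrete nonparametric prior to the choice of a sequence of length variables in the unit interval. Independent $Be(1,\theta)$ variables give the Dirichlet process \citep{ferguson,sethuraman}, whereas a single variable repeated indefinitely gives the geometric process \citep{fuentes}. \cite{leyva} joined these two models by allowing the length variables to be exchangeable. When the sequence is driven by a species sampling process, they showed that the two models are recovered as weak limits when the probability of a tie between two length variables tends to zero and to one. To choose a prior in this class, one would also like to know what happens between the limits.

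This question was raised by \cite{pdm}, whose work is the closest to ours. They considered length variables driven by a Dirichlet process with concentration $\beta$ and base measure $Be(1,\theta)$, and studied the expected Kullback-Leibler divergence $D_\theta(\beta)$ with respect to the geometric process with the same locations and the same first length variable. Their Theorem~3 states that $D_\theta$ is continuous on $(\theta+1,\infty)$, that it tends to $\theta/(\theta+1)$ as $\beta\to\infty$, and that
\begin{equation}
\label{old}
D_\theta(\beta)\le\frac{\theta}{\theta+1}\,\frac{\beta^2}{(\beta-1)(\beta-\theta-1)},\qquad \beta>\theta+1.
\end{equation}
The right-hand side always exceeds the limit, and it diverges as $\beta\downarrow\theta+1$. Their Conjecture~1 asserts continuity and the bound $\theta/(\theta+1)$ for all $\beta>0$, and they also conjecture that $D_\theta$ is increasing. We know of no later improvement of \eqref{old} and of no proof of either conjecture. A related monotonicity is that of Dirichlet means in the convex order \citep{letac}. However, the divergence turns out to involve a ratio of two random means and is not concave in the driving measure, so that result does not apply.

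Our starting point is an identity which replaces the sum over partitions used by \cite{pdm} with a simple functional of the driving measure. It leads to a proof of both conjectures and to the replacement of \eqref{old} by
\begin{equation}
\label{new}
\frac{\theta}{\theta+1}\,\frac{\beta}{\beta+1}\le D_\theta(\beta)\le\frac{\theta}{\theta+1}\,\frac{\beta}{\beta+1/4},\qquad \beta,\theta>0,
\end{equation}
where the constants $1$ and $1/4$ are optimal. This is a particular case of our main result, Theorem~\ref{main}, which covers every species sampling driver. Section~\ref{preliminaries} fixes the notation. Section~\ref{exchangeable} gives the identity and its consequences for arbitrary exchangeable length variables. Section~\ref{species} treats Pitman-Yor drivers and then general species sampling drivers, and Section~\ref{discussion} mentions what remains open. All proofs are in the supplementary material.

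\section{Preliminaries}
\label{preliminaries}

\subsection{Exchangeable stick-breaking processes}

Let $\nu$ be a random probability measure on $(0,1)$, which we call the driver, and let the length variables $v_1,v_2,\ldots$ be independent and identically distributed (iid) from $\nu$, given $\nu$. Their marginal law is $\nu_0=\Esp(\nu)$. Throughout, $X$ denotes a random variable with law $\nu_0$, and we assume that $\nu_0$ is diffuse and that $\Esp|\log X|<\infty$. We write $\nu(f)$ for $\int f\,d\nu$, so that, for instance, $\nu(x)$ is the mean of $\nu$.

The driver is a species sampling process with base measure $\nu_0$ if
\begin{equation}
\label{ssp}
\nu=\sum_{j\ge1}p_j\delta_{X_j}+p_0\nu_0,
\end{equation}
where the random weights $(p_j)_{j\ge0}$ are non-negative and add up to one, and the $X_j$ are iid from $\nu_0$ and independent of the weights \citep[\textit{see e.g.}][]{pitman06}. Let $\tilde p=\nu(\{v_1\})$. Given the weights, $v_1$ falls on the $j$th atom with probability $p_j$, in which case $\tilde p=p_j$, and it falls outside the atoms with probability $p_0$, in which case $\tilde p=0$. Hence, the tie probability is
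\[
\rho_\nu=\Pro(v_1=v_2)=\Esp(\tilde p)=\Esp\Big(\sum_{j\ge1}p_j^2\Big).
\]

The Pitman-Yor process with discount $\sigma\in[0,1)$ and concentration $\beta>-\sigma$ is the species sampling process whose exchangeable partition probability function (EPPF) is
\begin{equation}
\label{eppf}
\frac{\prod_{i=1}^{k-1}(\beta+i\sigma)}{(\beta+1)^{(n-1)}}\prod_{j=1}^k(1-\sigma)^{(n_j-1)},\qquad n=n_1+\cdots+n_k,
\end{equation}
where $c^{(n)}=c(c+1)\cdots(c+n-1)$. The case $\sigma=0$ is the Dirichlet process, for which $\tilde p\sim Be(1,\beta)$ and $\rho_\nu=1/(\beta+1)$. For $\beta>0$ and a bounded measurable $g\ge0$, it is known that
\begin{equation}
\label{CR}
\Esp\big[(1+\nu(g))^{-\beta}\big]=
\begin{cases}
\exp\{-\beta\,\nu_0(\log(1+g))\}&\text{if }\sigma=0,\\
\{\nu_0((1+g)^\sigma)\}^{-\beta/\sigma}&\text{if }0<\sigma<1.
\end{cases}
\end{equation}
These are the identities of \cite{cifarelli} and \cite{tsilevich}. See equations (6) and (15) of \cite{jlp}, and \cite{pitman18} and \cite{dolera} for later developments.

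\subsection{Kullback-Leibler divergence in the coupled scenario}

Let $z_1,z_2,\ldots$ be iid from a diffuse law on a Polish space, independently of $\nu$ and of the length variables. We compare $P=\sum_n w_n\delta_{z_n}$ with the geometric process $P'=\sum_n w_n'\delta_{z_n}$, where
\[
w_n=v_n\prod_{j<n}(1-v_j),\qquad w_n'=v_1(1-v_1)^{n-1}.
\]
This is the coupled scenario of \cite{pdm}, in which \eqref{old} is proved. Our object of study is
\[
D=\Esp[\KL(P\|P')],\qquad\text{where}\qquad \KL(P\|P')=\sum_{n\ge1}w_n\log\frac{w_n}{w_n'}.
\]
By Pinsker's inequality \citep{tsybakov} and Jensen's inequality, the total variation distance satisfies
\begin{equation}
\label{pinsker}
\Esp[\mathrm{TV}(P,P')]\le\sqrt{D/2}.
\end{equation}

\section{Kullback-Leibler divergence for exchangeable length variables}
\label{exchangeable}

For a probability measure $\eta$ on $(0,1)$ with $\eta(|\log x|)<\infty$, let $\eta^*(dx)=x\,\eta(dx)/\eta(x)$ be its size-biased version, and define
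\[
J(\eta)=\frac{\eta(x\log x)}{\eta(x)}-\eta(\log x)=\KL(\eta^*\|\eta)+\KL(\eta\|\eta^*).
\]
Although $\KL(P\|P')$ depends on both $\log v_n$ and $\log(1-v_n)$, the terms of the second kind cancel on average, and only $J$ remains.

\begin{Theo}
\label{identity}
For every driver $\nu$, the process $P$ is proper and, almost surely,
\[
\Esp[\KL(P\|P')\mid\nu]=J(\nu).
\]
In particular, $D=\Esp[J(\nu)]\le\Esp|\log X|<\infty$.
\end{Theo}

From now on, $X^*$ denotes a random variable with law $\nu_0^*$, and we set
\[
\mu=\Esp(X),\qquad a=\Esp(\log X^*),\qquad \alpha=\frac{\theta}{\theta+1}.
\]
If $\nu_0=Be(1,\theta)$, then $\nu_0^*=Be(2,\theta)$ and $J(\nu_0)=\alpha$. Thus the choice $\nu=\nu_0$ recovers the value found by \cite{pdm} when $P$ is a Dirichlet process. If $J$ were concave, Jensen's inequality would give $D\le\alpha$ for every driver. The next result shows that this is false, although not by much.

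\begin{Theo}
\label{factor_two}
Let $\theta>0$. Every driver with $\Esp(\nu)=Be(1,\theta)$ satisfies $D<2\alpha$, and there is such a driver for which $D>\alpha$.
\end{Theo}

Both theorems are proved in Appendix~\ref{proofsSec3}. By the second one, a proof of the conjectured bound has to use more than exchangeability.

\section{KL divergence for length variables driven by a species sampling process}
\label{species}

\subsection{Dirichlet- and Pitman-Yor-driven length variables}

Write $D(\sigma,\beta)$ for the value of $D$ when $\nu$ is a Pitman-Yor process with base measure $\nu_0$, which need not be a beta law. For $t\ge0$, define
\[
\Psi_\sigma(t)=
\begin{cases}
\Esp[\log(1+tX)]&\text{if }\sigma=0,\\
\sigma^{-1}\log\Esp[(1+tX)^\sigma]&\text{if }\sigma>0,
\end{cases}
\qquad
R_\sigma(t)=\frac{\Esp[X(1+tX)^{\sigma-1}\log X]}{\Esp[X(1+tX)^{\sigma-1}]}.
\]
Neither function involves $\beta$, so the following formula displays the whole dependence of the divergence on that parameter.

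\begin{Theo}
\label{py}
Let $0\le\sigma<1$. Then $R_\sigma'<0$ and, for every $\beta>-\sigma$,
\begin{equation}
\label{py_formula}
D(\sigma,\beta)=J(\nu_0)-\int_0^\infty e^{-\beta\Psi_\sigma(t)}\,|R_\sigma'(t)|\,dt.
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] The map $\beta\mapsto D(\sigma,\beta)$ is real analytic on $(-\sigma,\infty)$, and $(-1)^{k-1}\partial_\beta^kD(\sigma,\beta)>0$ for all $k\ge1$. In particular, it is strictly increasing and strictly concave.
\item[(ii)] As $\beta\to\infty$, we have $\beta\{J(\nu_0)-D(\sigma,\beta)\}\to(1-\sigma)\Cov(X^*,\log X^*)/\mu$.
\item[(iii)] As $\beta\downarrow0$, we have $D(0,\beta)\downarrow0$ and $D(0,\beta)/\beta\uparrow\Var(\log X)\in(0,\infty]$. For $\sigma>0$,
\[
D(\sigma,0)=\frac{\Esp(X^\sigma\log X)}{\Esp(X^\sigma)}-\Esp(\log X).
\]
\item[(iv)] For fixed $\beta>0$, the map $\sigma\mapsto D(\sigma,\beta)$ is strictly increasing.
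\end{enumerate}
\end{Theo}

The proof is in Appendix~\ref{proofsSec4}. Taking $\sigma=0$ and $\nu_0=Be(1,\theta)$, we find that $D_\theta$ increases continuously from $0$ to $\alpha$ on $(0,\infty)$, which proves both conjectures of \cite{pdm}. With the moments listed in Appendix~\ref{auxiliary}, we also obtain the exact rates
\begin{align}
D_\theta(\beta)&=\{\psi_1(1)-\psi_1(\theta+1)\}\,\beta+o(\beta),&&\beta\to0,\nonumber\\
D_\theta(\beta)&=\alpha\Big\{1-\Big(\frac{\theta+1}{\theta+2}\Big)^2\frac1\beta+o\Big(\frac1\beta\Big)\Big\},&&\beta\to\infty,\label{large_beta}
\end{align}
where $\psi_1$ is the trigamma function.

\subsection{General species sampling drivers}

For general weights in \eqref{ssp} we cannot appeal to \eqref{CR}. Nevertheless, the tie probability alone controls the divergence from both sides. The following theorem makes no assumption on the weights: the driver may have finitely or infinitely many atoms, and it may have a diffuse part.

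\begin{Theo}
\label{main}
Let $\theta>0$ and let $\nu$ be a species sampling process with base measure $Be(1,\theta)$. Then
\begin{equation}
\label{main_bounds}
\frac{\theta}{\theta+1}\,(1-\rho_\nu)\;\le\;D\;\le\;\frac{\theta}{\theta+1}\,\Esp\big[(1-\tilde p)^{1/4}\big]\;\le\;\frac{\theta}{\theta+1}\,(1-\rho_\nu)^{1/4}.
\end{equation}
In particular, \eqref{new} holds for Dirichlet drivers. Furthermore, for every $c>1/4$ there are $\theta,\beta>0$ such that $D_\theta(\beta)$ is larger than both $\alpha(1-\rho_\nu)^c$ and $\alpha\beta/(\beta+c)$, and for every $c<1$ there are $\theta,\beta>0$ such that it is smaller than both.
\end{Theo}

We prove Theorem~\ref{main} in Appendix~\ref{proofsSec4} by splitting $\alpha-D$ into one term for each atom of $\nu$. The argument uses three lemmas, proved in the same appendix, in all of which $\nu_0=Be(1,\theta)$. The first reduces the upper bound to a driver with a single atom, and the second handles that driver. The third, combined with a majorisation argument, gives the lower bound.

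\begin{Lemma}
\label{convex}
Let $W$ be independent of $X$, with density $(1-u^\theta)/\alpha$ on $(0,1)$. For $s\ge0$,
\[
\Esp\Big[\frac{X(a-\log X)}{X+s}\Big]=\alpha\,G(s),\qquad\text{where}\qquad G(s)=\Esp\Big[\frac{X}{X+s}\cdot\frac{WX}{WX+s}\Big].
\]
The function $G$ is convex on $[0,\infty)$.
\end{Lemma}

\begin{Lemma}
\label{quarter}
For $0<p\le1$, we have $G\big(\mu(1-p)/p\big)\ge p\,\{1-(1-p)^{1/4}\}$.
\end{Lemma}

\begin{Lemma}
\label{tilt}
For $s\ge0$, let $\nu_s$ be the probability measure proportional to $e^{-sx}\nu_0(dx)$. Then $J(\nu_s)\ge\alpha$.
\end{Lemma}

To illustrate the gain, take $\theta=1$ and $\beta=3$. Then \eqref{old} gives $D_1(3)\le2.25$, whereas \eqref{new} gives $0.375\le D_1(3)\le0.462$. More generally, for fixed $\theta$ and along any sequence of species sampling drivers, \eqref{main_bounds} shows that $D\to0$ if and only if $\rho_\nu\to1$, and that $D\to\alpha$ if and only if $\rho_\nu\to0$. Finally, \eqref{pinsker} yields
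\[
\Esp[\mathrm{TV}(P,P')]\le\sqrt{\frac{\theta}{2(\theta+1)}}\;(1-\rho_\nu)^{1/8},
\]
and for Dirichlet drivers the right-hand side can be replaced by $\{2\alpha\beta/(4\beta+1)\}^{1/2}$. For $Be(1,\theta)$ marginals, this attaches a rate to the convergence towards the geometric process established by \cite{leyva}.

\section{Discussion}
\label{discussion}

Among the stick-breaking processes whose length variables are driven by a species sampling process with base measure $Be(1,\theta)$, the Dirichlet process is the only one at maximal expected divergence from the coupled geometric process. Every other member of the class can be located between the two from its tie probability, with no further knowledge of the EPPF. This gives a quantitative meaning to $\rho_\nu$ in prior elicitation.

Some questions remain. The exponents in \eqref{main_bounds} are optimal uniformly in $\theta$, but we have not determined the best ones for a fixed $\theta$. Theorem~\ref{factor_two} places the supremum of $D$ over all exchangeable sequences in $(\alpha,2\alpha]$, and we do not know its value. It would also be interesting to have similar bounds for the Markov length variables of \cite{markov}, to which Theorem~\ref{identity} does not apply.

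\newpage
\section*{Supplementary material}
\appendix

\section{Formulas for beta random variables}
\label{auxiliary}

In this section $X\sim Be(1,\theta)$, $X^*\sim Be(2,\theta)$, and $\psi$ is the digamma function. The logarithm of a $Be(c,\theta)$ variable has mean $\psi(c)-\psi(c+\theta)$ and variance $\psi_1(c)-\psi_1(c+\theta)$. Since $\psi(c+1)=\psi(c)+1/c$, it follows that
\[
a-\Esp(\log X)=\alpha,\qquad
\Cov(X^*,\log X^*)=\frac{2}{\theta+2}\Big(\frac12-\frac1{\theta+2}\Big)=\frac{\theta}{(\theta+2)^2}.
\]

Next, for $h\in C^1[0,1]$,
\begin{equation}
\label{cov}
\Cov(\log X^*,h(X^*))=\int_0^1\frac{u(1-u^\theta)}{1-u}\,\Esp[h(X^*)-h(uX^*)]\,du.
\end{equation}
This is an instance of the covariance identity for infinitely divisible laws \citep{houdre,barman}, and it can be checked directly. Indeed, for $h(x)=x^k$ both sides equal
\[
\Esp[(X^*)^k]\sum_{i=0}^{k-1}\Big(\frac1{i+2}-\frac1{i+2+\theta}\Big).
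\]
Both sides are linear in $h$ and continuous in the $C^1$ norm, and polynomials are dense in $C^1[0,1]$.

Now let $\kappa=\theta+1=1/\mu$ and $Y=\kappa X$, and let $T$ be such that $T/\kappa\sim Be(1,\theta+1)$. The densities of $Y$ and $T$ on $(0,\kappa)$ are
\[
f_Y(y)=\alpha(1-y/\kappa)^{\theta-1},\qquad f_T(y)=(1-y/\kappa)^{\theta}.
\]
We have $(y-1)f_Y(y)=-\alpha\{yf_T(y)\}'$, and $yf_T(y)$ vanishes at both endpoints. Integration by parts gives the Stein identity of the beta law \citep[\textit{see e.g.}][]{goldstein} in the form
\begin{equation}
\label{stein}
\Esp[(Y-1)h(Y)]=\alpha\,\Esp[Th'(T)],\qquad h\in C^1[0,\kappa].
\end{equation}

Finally, let $U$ be uniform on $(0,1)$ and $Z\sim Be(\theta+1,1)$, with $U$, $Z$ and $X$ independent. Then, with $W$ as in Lemma~\ref{convex},
\begin{equation}
\label{products}
UZ\overset{d}{=}W,\qquad ZY\overset{d}{=}T.
\end{equation}
The first identity holds because the density of $UZ$ at $u$ is $\int_u^1\kappa z^{\theta-1}dz=(1-u^\theta)/\alpha$. The second holds because
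\[
\Esp[(ZX)^k]=\frac{\kappa}{\kappa+k}\,\frac{k!}{\kappa^{(k)}}=\frac{k!}{(\kappa+1)^{(k)}},
\]
which is the $k$th moment of $Be(1,\theta+1)$.

\section{Proofs of main results}

Throughout the proofs we write $m=\nu(x)\in(0,1)$ and $\chi=\nu(x\log x)/m$. Note that $\nu(|\log x|)$ is integrable, with mean $\Esp|\log X|$. Since $J(\nu)\ge0$, we have $\nu(\log x)\le\chi\le0$, so $\chi$ is integrable too.

\subsection{Proofs of section 3}
\label{proofsSec3}

\begin{proof}[Proof of Theorem~\ref{identity}]
Let $\bar w_n=\prod_{j\le n}(1-v_j)$, with $\bar w_0=1$. This sequence decreases and $\Esp(\bar w_n\mid\nu)=(1-m)^n\to0$. Hence $P$ is proper and $\sum_{k>n}w_k=\bar w_n$ almost surely. As in \cite{pdm}, we use this relation to exchange the order of summation. We do so separately for the entropy and the cross-entropy, whose terms are non-negative, and obtain
\begin{align*}
-\sum_{n\ge1}w_n\log w_n&=-\sum_{n\ge1}\bar w_{n-1}\{v_n\log v_n+(1-v_n)\log(1-v_n)\},\\
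-\sum_{n\ge1}w_n\log w_n'&=-\log v_1-(1-v_1)\log(1-v_1)\sum_{n\ge1}\prod_{j=2}^n(1-v_j).
\end{align*}
Given $\nu$, the length variables are iid, so the two conditional expectations are
\[
-\frac{\nu(x\log x)+\nu((1-x)\log(1-x))}{m}
\qquad\text{and}\qquad
-\nu(\log x)-\frac{\nu((1-x)\log(1-x))}{m}.
\]
Both are finite almost surely, and the second minus the first is $\chi-\nu(\log x)=J(\nu)$. The bound on $D$ follows from $\chi\le0$.
\end{proof}

Since $J(\nu_0)=a-\Esp(\log X)$, Theorem~\ref{identity} gives
\begin{equation}
\label{gap}
J(\nu_0)-D=a-\Esp(\chi)=\Esp\Big[\frac{\nu(x(a-\log x))}{m}\Big].
\end{equation}
We shall also use that $\nu_0(x(a-\log x))=0$, by the definition of $a$.

\begin{proof}[Proof of Theorem~\ref{factor_two}]
Jensen's inequality, applied under $\nu^*$ and then under $\nu$, gives
\[
\chi\le\log\nu(x^2)-\log\nu(x)\le\log\nu(x^2)-\nu(\log x).
\]
A third application yields $D\le\log\Esp(X^2)-2\Esp(\log X)=f(\theta)$, where
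\[
f(\theta)=\log\frac{2}{(\theta+1)(\theta+2)}+2\psi(\theta+1)-2\psi(1).
\]
For $c>1$, we have $2\psi_1(c)<\sum_{k\ge0}2/\{(c+k)^2-1\}=1/(c-1)+1/c$. Taking $c=\theta+2$,
\[
f'(\theta)=\frac{2}{(\theta+1)^2}+2\psi_1(\theta+2)-\frac1{\theta+1}-\frac1{\theta+2}<\frac{2}{(\theta+1)^2}.
\]
As $f(0)=0$, we conclude that $f(\theta)<2\alpha$.

For the second claim, the bounded functions $1$, $x$ and $x(a-\log x)$ are linearly independent in $L^2(\nu_0)$. Hence their span contains a function $g$ with
\[
\nu_0(g)=0,\qquad\nu_0(xg)=1,\qquad\nu_0(x(a-\log x)g)=1.
\]
Choose $\varepsilon\in(0,\mu)$ with $\varepsilon\sup|g|<1$, and let $\nu$ be one of the two probability measures $(1\pm\varepsilon g)\nu_0$, each with probability $1/2$. Then $\Esp(\nu)=\nu_0$ and, by \eqref{gap},
\[
\alpha-D=\frac12\Big(\frac{\varepsilon}{\mu+\varepsilon}-\frac{\varepsilon}{\mu-\varepsilon}\Big)=-\frac{\varepsilon^2}{\mu^2-\varepsilon^2}<0.\qedhere
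\]
\end{proof}

\subsection{Proofs of section 4}
\label{proofsSec4}

\begin{proof}[Proof of Theorem~\ref{py}]
We omit the subscript $\sigma$ while it is fixed. Observe that $R(t)$ is the mean of $\log x$ under the probability measure $\eta$ proportional to $x(1+tx)^{\sigma-1}\nu_0(dx)$. Since $x\log x$ is bounded, we may differentiate under the integral sign, which gives
\begin{equation}
\label{derivatives}
\partial_tR_\sigma(t)=-(1-\sigma)\Cov_\eta\Big(\log x,\frac{x}{1+tx}\Big),\qquad
\partial_\sigma R_\sigma(t)=\Cov_\eta(\log x,\log(1+tx)).
\end{equation}
Two strictly increasing functions have positive covariance under a non-degenerate law. Thus the first derivative is negative for $t\ge0$, and the second is positive for $t>0$. Moreover, $R(0)=a$. Since $x(1/t+x)^{\sigma-1}\uparrow x^\sigma$ as $t\to\infty$,
\begin{equation}
\label{Rinf}
R(\infty)=\frac{\Esp(X^\sigma\log X)}{\Esp(X^\sigma)}.
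\end{equation}
In particular, $R$ is bounded.

We claim that, for $\beta>-\sigma$, $t\ge0$ and bounded measurable $h\ge0$,
\begin{align}
\Esp[(1+tm)^{-\beta}]&=e^{-\beta\Psi(t)},\label{CR1}\\
\Esp[\nu(h)(1+tm)^{-\beta-1}]&=e^{-(\beta+\sigma)\Psi(t)}\,\Esp[h(X)(1+tX)^{\sigma-1}].\label{CR2}
\end{align}
For $\beta>0$, take $g(x)=tx+\varepsilon h(x)$ in \eqref{CR}. Its value at $\varepsilon=0$ gives \eqref{CR1}, and its right derivative there gives \eqref{CR2}. For the remaining values of $\beta$, note that all four expressions are real analytic in $t\in(-1,\infty)$, so it suffices to compare their Taylor coefficients at $t=0$. On the right, these are polynomials in $\beta$. On the left, they are polynomials in $\beta$ multiplied by $\Esp(v_1\cdots v_k)$ or by $\Esp[v_1\cdots v_kh(v_{k+1})]$. By \eqref{eppf}, these moments are rational functions of $\beta$ without poles in $(-\sigma,\infty)$. The coefficients agree for $\beta>0$, hence for all $\beta>-\sigma$, and the claim follows.

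Applying \eqref{CR2} to $h(x)=x$ and to $h(x)=-x\log x$, and using the definition of $R$, we obtain
\begin{equation}
\label{orthogonal}
\Esp[(\chi-R(t))\,m\,(1+tm)^{-\beta-1}]=0,\qquad t\ge0.
\end{equation}
Now define $K(t)=\Esp[(\chi-R(t))(1+tm)^{-\beta}]$, so that $K(0)=D(\sigma,\beta)-J(\nu_0)$ by \eqref{gap}. As $\chi$ is integrable and $0<m<1$, we can differentiate under the expectation. Equations \eqref{CR1} and \eqref{orthogonal} then give
\[
K'(t)=-R'(t)\,e^{-\beta\Psi(t)}.
\]
On the other hand, subtracting $t$ times \eqref{orthogonal} from $K(t)$ shows that
\[
K(t)=\Esp[(\chi-R(t))(1+tm)^{-\beta-1}].
\]
Because $\beta+1>0$ and $R$ is bounded, dominated convergence gives $K(t)\to0$ as $t\to\infty$. Integrating $K'$ over $(0,\infty)$ proves \eqref{py_formula}, including the finiteness of the integral.

The function $\Psi$ is a smooth bijection of $[0,\infty)$ with $\Psi'>0$ and $\Psi'(0)=\mu$. The substitution $s=\Psi(t)$ turns \eqref{py_formula} into
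\begin{equation}
\label{laplace}
J(\nu_0)-D(\sigma,\beta)=\int_0^\infty e^{-\beta s}\ell(s)\,ds,\qquad \ell(\Psi(t))=\frac{|R'(t)|}{\Psi'(t)}.
\end{equation}
Here $\ell$ is positive and continuous, and its integral is $a-R(\infty)<\infty$. The Laplace transform in \eqref{laplace} is finite on the open interval $(-\sigma,\infty)$, so it is analytic there and can be differentiated under the integral sign. This proves (i). Also, $\beta\int_0^\infty e^{-\beta s}\ell(s)\,ds\to\ell(0)$ as $\beta\to\infty$, and $\ell(0)=(1-\sigma)\Cov(X^*,\log X^*)/\mu$ by \eqref{derivatives}. This proves (ii).

For $\sigma>0$, the formula in (iii) follows from \eqref{Rinf} and \eqref{laplace} with $\beta=0$. For $\sigma=0$, we have $R(\infty)=\Esp(\log X)$, so the integral of $\ell$ is $J(\nu_0)$ and
\[
D(0,\beta)=\int_0^\infty(1-e^{-\beta s})\,\ell(s)\,ds.
\]
As $\beta\downarrow0$ this decreases to zero, while $D(0,\beta)/\beta$ increases to
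\[
\int_0^\infty s\,\ell(s)\,ds=\int_0^\infty\{R(t)-R(\infty)\}\Psi'(t)\,dt=\int_0^\infty\Cov\Big(\log X,\frac{X}{1+tX}\Big)dt.
\]
If $X'$ is an independent copy of $X$, Tonelli's theorem shows that the last integral equals
\[
\frac12\,\Esp\Big[\log\frac{X}{X'}\int_0^\infty\Big(\frac{X}{1+tX}-\frac{X'}{1+tX'}\Big)dt\Big]=\frac12\,\Esp\Big[\log^2\frac{X}{X'}\Big]=\Var(\log X).
\]

Finally, for $\beta>0$, integrating \eqref{laplace} by parts gives
\[
D(\sigma,\beta)=\int_0^\infty\beta e^{-\beta s}R_\sigma(\Psi_\sigma^{-1}(s))\,ds-\Esp(\log X).
\]
By the power mean inequality, $\Psi_\sigma(t)$ increases with $\sigma$, so $\Psi_\sigma^{-1}(s)$ decreases with $\sigma$. The signs of the two derivatives in \eqref{derivatives} now imply (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The last inequality in \eqref{main_bounds} is Jensen's inequality. The first three expressions are linear in the law of the weights, so by conditioning we may assume that the weights are deterministic. We discard the atoms of weight zero and label the others so that $p_1\ge p_2\ge\cdots$. All sums below run over these atoms. The diffuse part of $\nu$ contributes nothing to the numerator in \eqref{gap}, so
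\begin{equation}
\label{split}
\alpha-D=\sum_j\Delta_j,\qquad \Delta_j=\Esp\Big[\frac{p_jX_j(a-\log X_j)}{m}\Big].
\end{equation}
The exchange of sum and expectation is justified by $\sum_jp_jX_j|a-\log X_j|/m\le|a|+|\chi|$.

\medskip
\emph{Upper bound.} The variable $S_j=m-p_jX_j$ is non-negative, is independent of $X_j$, and has mean $(1-p_j)\mu$. By Lemma~\ref{convex}, Jensen's inequality and Lemma~\ref{quarter},
\[
\Delta_j=\alpha\,\Esp[G(S_j/p_j)]\ge\alpha\,G\big(\mu(1-p_j)/p_j\big)\ge\alpha p_j\{1-(1-p_j)^{1/4}\}.
\]
Summing over $j$, we obtain
\[
D\le\alpha\Big\{p_0+\sum_jp_j(1-p_j)^{1/4}\Big\}=\alpha\,\Esp\big[(1-\tilde p)^{1/4}\big].
\]

\emph{Lower bound.} Define
\[
\Lambda(s)=-\log\Esp(e^{-sX}),\qquad L(t)=-\log\Esp(e^{-tm})=p_0\mu t+\sum_j\Lambda(p_jt).
\]
Both are smooth increasing bijections of $[0,\infty)$. With $\nu_s$ as in Lemma~\ref{tilt}, $\Lambda'(s)=\nu_s(x)$, and $\Lambda$ is concave with $\Lambda'(0)=\mu$. Let
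\[
r(s)=a-\nu_s^*(\log x),\qquad Q(\lambda)=\int_0^\lambda r(\Lambda^{-1}(u))\,du.
\]
We have $r(0)=0$ and $r'(s)=\Cov_{\nu_s^*}(x,\log x)>0$. Hence $Q$ is non-negative, increasing and convex, with $Q(0)=0$.

We now insert $1/m=\int_0^\infty e^{-tm}dt$ in \eqref{split}, a standard device for self-normalised sums \citep[\textit{see e.g.}][]{zou}. Fubini's theorem and the independence of the atoms give
\begin{equation}
\label{DeltaQ}
\Delta_j=\int_0^\infty e^{-L(t)}\,p_j\Lambda'(p_jt)\,r(p_jt)\,dt=\int_0^\infty L'(t)\,e^{-L(t)}\,Q(\Lambda(p_jt))\,dt.
\end{equation}
The second equality follows from Tonelli's theorem, because $p_j\Lambda'(p_jt)r(p_jt)$ is the derivative of $Q(\Lambda(p_jt))$ and $e^{-L(t)}=\int_t^\infty L'e^{-L}$.

Fix $t>0$ and put $\lambda_j=\Lambda(p_jt)$. By concavity of $\Lambda$, the ratios $\lambda_j/p_j$ are non-decreasing in $j$ and are at most $\mu t$. Moreover, $L(t)$ is the average of these ratios and of $\mu t$, with weights $p_j$ and $p_0$. The weighted average of the $k$ smallest ratios is therefore at most $L(t)$, that is,
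\[
\sum_{j\le k}\{p_jL(t)-\lambda_j\}\ge0\qquad\text{for every }k.
\]
We can thus use the classical argument for weak majorisation \citep[\textit{see e.g.}][]{marshall}. The numbers $Q'(\lambda_j)$ are non-negative and non-increasing in $j$, so convexity and summation by parts yield
\[
\sum_{j\le k}\{Q(p_jL(t))-Q(\lambda_j)\}\ge\sum_{j\le k}Q'(\lambda_j)\{p_jL(t)-\lambda_j\}\ge0.
\]
Since $k$ is arbitrary, $\sum_jQ(\Lambda(p_jt))\le\sum_jQ(p_jL(t))$. Together with \eqref{split} and \eqref{DeltaQ}, this gives
\begin{equation}
\label{q}
\alpha-D\le\sum_jq(p_j),\qquad q(p)=\int_0^\infty e^{-u}Q(pu)\,du=\int_0^\infty e^{-\Lambda(s)/p}\Lambda'(s)\,r(s)\,ds.
\end{equation}

It remains to show that $q(p)\le\alpha p^2$ for $0<p\le1$. We have $r(s)+J(\nu_s)=a-\nu_s(\log x)$. This equals $\alpha$ at $s=0$, and its derivative is $\Cov_{\nu_s}(x,\log x)=\Lambda'(s)J(\nu_s)$. Hence,
\begin{equation}
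\label{rJ}
r(s)+J(\nu_s)=\alpha+\int_0^s\Lambda'(u)J(\nu_u)\,du.
\end{equation}
Let $I=\int_0^\infty e^{-\Lambda(s)/p}\Lambda'(s)J(\nu_s)\,ds$. As $p\le1$ and $J(\nu_s)\le\nu_s(|\log x|)$, the integrand is at most $\Lambda'(s)\,\Esp(|\log X|e^{-sX})$. The density of $X$ is continuous and positive at zero, so as $s\to\infty$ we have
\[
\Esp(e^{-sX})\sim\theta/s,\qquad\Esp(Xe^{-sX})=O(s^{-2}),\qquad\Esp(|\log X|e^{-sX})=O(s^{-1}\log s).
\]
The integrand is therefore $O(s^{-2}\log s)$, and $I$ is finite. Multiplying \eqref{rJ} by $e^{-\Lambda(s)/p}\Lambda'(s)$ and integrating, we get $q(p)+I=p\alpha+pI$ by Tonelli's theorem. Lemma~\ref{tilt} gives $I\ge p\alpha$, so
\[
q(p)=p\alpha-(1-p)I\le p\alpha-(1-p)p\alpha=\alpha p^2.
\]
By \eqref{q}, $\alpha-D\le\alpha\sum_jp_j^2=\alpha\rho_\nu$, which completes the proof of \eqref{main_bounds}.

\medskip
\emph{Dirichlet drivers and optimality.} If $\tilde p\sim Be(1,\beta)$, then $\Esp[(1-\tilde p)^c]=\beta/(\beta+c)$ for $c>0$, and \eqref{new} follows. For any fixed $c$, both $(1-\rho_\nu)^c$ and $\beta/(\beta+c)$ equal $1-c/\beta+o(1/\beta)$ as $\beta\to\infty$. The coefficient $\{(\theta+1)/(\theta+2)\}^2$ in \eqref{large_beta} tends to $1/4$ as $\theta\to0$ and to $1$ as $\theta\to\infty$. If $c>1/4$, choose $\theta$ so that this coefficient is smaller than $c$. If $c<1$, choose $\theta$ so that it is larger than $c$. In each case the corresponding claim holds for all large $\beta$.
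\end{proof}

\begin{proof}[Proof of Lemma~\ref{convex}]
For $s=0$ both sides equal $\alpha$. For $s>0$, let $h(x)=-1/(x+s)$. The left-hand side is then $\mu\,\Cov(\log X^*,h(X^*))$, and
\[
h(x)-h(ux)=\frac{(1-u)x}{(x+s)(ux+s)}.
\]
By \eqref{cov} and the definition of $X^*$, the left-hand side equals
\[
\int_0^1(1-u^\theta)\,\Esp\Big[\frac{X}{X+s}\cdot\frac{uX}{uX+s}\Big]du=\alpha\,G(s).
\]
A product of two positive, decreasing and convex functions of $s$ is convex, and hence so is $G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{quarter}]
The case $p=1$ is immediate since $G(0)=1$. Let $p<1$, and put $t=p/(1-p)$ and $\xi(y)=1/(1+ty)$. Take $Y$, $T$, $U$ and $Z$ as in Appendix~\ref{auxiliary}, mutually independent, and set $W=UZ$, as allowed by \eqref{products}. We have to prove that
\[
A:=1-\frac{G(\mu/t)}{p}\le(1+t)^{-1/4}.
\]
Here $G(\mu/t)=\Esp[\{1-\xi(Y)\}\{1-\xi(WY)\}]$, and $\{1-\xi(y)\}/p=1+(y-1)\xi(y)$. Consequently,
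\[
A=\Esp[\xi(WY)]-\Esp\big[(Y-1)\,\xi(Y)\{1-\xi(WY)\}\big].
\]
In the first term, $WY$ has the law of $UT$ by \eqref{products}. To the second we apply \eqref{stein}, conditionally on $W$, noting that $y\xi'(y)=-\xi(y)\{1-\xi(y)\}$. Writing $\xi_1=\xi(T)$, $\xi_2=\xi(UT)$ and $\xi_3=\xi(WT)$, we obtain
\begin{equation}
\label{A}
A=\Esp(\xi_2)+\alpha\,\Esp[\xi_1(1-\xi_3)(1-\xi_1-\xi_3)].
\end{equation}

Since $W\le U\le1$, we have $0\le\xi_1\le\xi_2\le\xi_3\le1$. We claim that
\begin{equation}
\label{pointwise}
\xi_1(1-\xi_3)(1-\xi_1-\xi_3)\le\xi_2(1-\xi_2)^3.
\end{equation}
This is clear if $\xi_1+\xi_3\ge1$. Otherwise $\xi_1+\xi_2<1$, which together with $\xi_1\le\xi_2$ gives $\xi_1(1-\xi_1)\le\xi_2(1-\xi_2)$. Also, $1-\xi_3\le1-\xi_2$ and $1-\xi_1-\xi_3\le(1-\xi_1)(1-\xi_2)$. These three inequalities imply \eqref{pointwise}. As $\alpha<1$, \eqref{A} and \eqref{pointwise} yield
\[
A\le\Esp[\xi_2+\xi_2(1-\xi_2)^3].
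\]

Next, consider the increasing function $H(x)=x^{1/4}(9+2x+5x^2)/16$ on $[0,1]$. With $z=1-x$, the binomial series gives $x^{3/4}\le1-\frac34z-\frac3{32}z^2$, and therefore also $zx^{3/4}\le z(1-\frac34z)\le\frac13$. It follows that
\[
x^{3/4}(1+z^3)\le1-\frac34z+\Big(\frac13-\frac3{32}\Big)z^2\le1-\frac34z+\frac5{16}z^2=\frac{9+2x+5x^2}{16}.
\]
Multiplying by $x^{1/4}$, we get $x+x(1-x)^3\le H(x)$, so that $A\le\Esp[H(\xi(UT))]$.

The density of $T$ is at most one, so $T$ is stochastically larger than a uniform variable $U'$ on $(0,1)$, which we take independent of $U$. Because $H\circ\xi$ is decreasing,
\[
A\le\Esp\Big[H\Big(\frac1{1+tUU'}\Big)\Big].
\]
To evaluate this expectation, let $F_0(t)=(1+t)^{-1/4}$, $F_1=(tF_0)'$ and $F_2=(tF_1)'$. Then
\begin{align*}
F_1(t)&=\tfrac34(1+t)^{-1/4}+\tfrac14(1+t)^{-5/4},\\
F_2(t)&=\tfrac9{16}(1+t)^{-1/4}+\tfrac2{16}(1+t)^{-5/4}+\tfrac5{16}(1+t)^{-9/4}=H\Big(\frac1{1+t}\Big).
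\end{align*}
By construction, $\Esp[F_{i+1}(tU)]=t^{-1}\int_0^tF_{i+1}=F_i(t)$ for $i=0,1$. Hence,
\[
A\le\Esp[F_2(tUU')]=F_0(t)=(1+t)^{-1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{tilt}]
For $c>0$, let $M(c)=\int_0^1x^{c-1}(1-x)^{\theta-1}e^{-sx}dx$, so that
\[
J(\nu_s)=(\log M)'(2)-(\log M)'(1).
\]
Writing $e^{-sx}=e^{-s}e^{s(1-x)}$ and expanding the second factor, we get
\[
M(c)=e^{-s}B(c,\theta)F(c),\qquad F(c)=\sum_{k\ge0}\frac{s^k}{k!}\,\frac{\theta^{(k)}}{(c+\theta)^{(k)}},
\]
where $B$ is the beta function. The factor $B(c,\theta)$ contributes $J(\nu_0)=\alpha$ to $J(\nu_s)$. Each function $c\mapsto1/(c+\theta)^{(k)}$ is log-convex, and hence so is $F$ by H\"older's inequality. This is the known log-convexity of Kummer's function in its lower parameter \citep[\textit{see}][]{karp}. Therefore,
\[
J(\nu_s)=\alpha+(\log F)'(2)-(\log F)'(1)\ge\alpha.\qedhere
\]
\end{proof}

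\end{document}
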